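# The Price of Unknown Customer Segments in Assortment Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer shows at most $C$ of $N$ products to each of $T$ customers. Customers are drawn i.i.d. from $I$ observable profiles, which form at most $K$ segments of identical preferences. The retailer knows $K$, but neither the segments nor their preferences. We determine the minimax regret of this problem up to logarithmic factors. Let $D=KN+I\min\{K,N/C\}$. Let $\kappa=C$ under independent demand, and $\kappa=1$ under multinomial logit demand with attractions of order at most $1/C$. For $2\le K\le I$ and $N\ge 3C$, the minimax regret is of order

$$\min\{\kappa T,\ \sqrt{\kappa DT}+\kappa I\}.$$

No separation, balance or incoherence condition is needed. Consequently, once $T\ge\max\{D/\kappa,\kappa I\}$, not knowing the segments multiplies the minimax regret by $\sqrt{1+I/\max\{N,KC\}}$, up to logarithms. The upper bound comes from a recursive screening policy, which uses products already found to distinguish customers to detect further such products. The policy uses exhaustive search. A polynomial-time variant loses at most a further factor $\sqrt C$.

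**Keywords:** Assortment Personalization, Dynamic Clustering, Minimax Regret, Multi-Armed Bandit

## 1 Introduction

**Motivation and Objective.** A retailer that personalizes assortments often has more customer profiles than it can study one at a time. Bernstein, Modaresi and Sauré (2017), hereafter BMS, propose to learn which profiles share their preferences and to pool their transactions. Their dynamic clustering policy performs well in a case study, but they do not bound its regret. Their theory covers a single display slot, and policies that are told the segments, pool everyone, or pool no one.

This leaves open how much of the value of pooling survives when the segments must be learned from the same transactions. For one slot, the minimax answer is now known (Lee et al. 2023, Lu and Zhang 2026). We answer the question for assortments.

**Model.** We use the model of BMS, with $I$ profiles, $N$ products, display capacity $C$, at most $K$ clusters, and $T$ i.i.d. arrivals. The bound $K$ is known. We treat both of their demand models. Under independent demand we put $\kappa=C$. Under multinomial logit (MNL) demand we put $\kappa=1$ and assume that attractions are at most $b/C$ for a constant $b$. Throughout,

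$$D:=KN+I\min\{K,N/C\}.\tag{1}$$

**Main Contributions.** All rates below hold up to logarithmic factors.

*We determine the minimax regret jointly in all five parameters.* We give a policy with regret $\sqrt{\kappa DT}+\kappa I$ for every arrival distribution and every horizon (Theorem 1). For $2\le K\le I$ and $N\ge3C$, no policy improves on the smaller of this and the trivial bound $\kappa T$ (Theorem 2).

*We find the price of not knowing the segments.* The term $KN$ in (1) is paid even by the *semi-oracle* of BMS, which is told the segments. The second term is the cost of classifying profiles. It does not grow with $C$, and it falls once $KC>N$. Under the conditions of Theorem 2, and for $T\ge\max\{D/\kappa,\kappa I\}$, the semi-oracle's rate is attainable precisely when $I$ is at most of order $\max\{N,KC\}$ (Corollary 1).

*We show how to find segments when no profile can evaluate an individual product.* Single-slot algorithms try a product on a profile until its quality is known. With a large display this is too expensive. For example, take MNL demand with $K=2$ and $I=N$. To reach accuracy $\varepsilon$, our rate allows about $1/\varepsilon^2$ visits per profile, whereas measuring one attraction to relative accuracy $\varepsilon$ takes about $C/\varepsilon^2$ visits. Pooling everyone does not help if the clusters' differences cancel on average. Our policy first finds a few distinguishing products in a small random part of the catalog. It then uses them as instruments to search a part twice as large, and repeats (Proposition 1).

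**Organization of the Paper.** Section 2 discusses related work and Section 3 states the model. Section 4 constructs the policy. Section 5 gives the regret bounds, and Section 6 concludes. The proofs are in Appendix A.

## 2 Literature Review

**Assortment Planning with Demand Learning.** For a homogeneous market, regret of order $\sqrt{CNT}$ is attainable under independent demand (Kveton et al. 2015). Under MNL demand the rate is $\sqrt{NT}$ (Agrawal et al. 2019, Chen and Wang 2018). Kallus and Udell (2020) study personalization with low-rank utilities. Their regret is logarithmic in $T$ under additional conditions, and is not a worst-case bound. Qin and Zhang (2026) treat contextual semi-bandits with a general class of reward functions. Applied to a discretization of our class, their rate is $\sqrt{CN(I+KN)T}$, which shows no gain from pooling.

**Bandits with Latent Clusters.** Early models include those of Maillard and Mannor (2014) and Gentile et al. (2014). Pal et al. (2023) obtain regret $\sqrt{(I+N)T}$ for a bounded number of clusters, under incoherence and related conditions. Without such conditions, Lee et al. (2023) prove an upper bound $\sqrt{K^3(I+N)T}$ and a lower bound $\sqrt{K(I+N)T}$. Lu and Zhang (2026), the work closest to ours, close this gap. These results concern one action per customer. The rate of Lu and Zhang is the case $C=1$ of ours.

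**Methodological Background.** We borrow several tools.

- Inverse-gap exploration is due to Abe and Long (1999), and our induction over epochs follows Simchi-Levi and Xu (2022).
- Repeating an assortment until a no-purchase is from Agrawal et al. (2019).
- Sampling at several accuracies and bucketing profiles by frequency appear in Lee et al. (2023).
- Clustering with exponential radii follows Bartal (1996), and the recursion on random halves is inspired by Cohen et al. (2015).
- We use truncated means (Bubeck et al. 2013) and minimum-distance estimation (Yatracos 1985).
- The lower bound adapts Auer et al. (2002) and Chen and Wang (2018).

The main new ingredient is the screening procedure of Section 4.3 and its analysis.

## 3 Model and Preliminaries

**Problem Definition.** Products $j\in\mathcal N=\{1,\dots,N\}$ have known prices $r_j\in[0,1]$, and $1\le C\le N$. Customer $t=1,\dots,T$ has a profile $i_t\in\{1,\dots,I\}$, drawn independently from an unknown distribution $p$. After seeing $i_t$, the retailer offers a set $S_t$ of at most $C$ products and observes the purchases. Policies are non-anticipating and may be randomized.

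**Demand Model.** Profile $i$ has an unknown preference vector $\mu^i\in[0,1]^N$. Given profiles and assortments, customers decide independently.

*Independent demand.* Each offered product $j$ is bought independently with probability $\mu^i_j$. Here $\kappa=C$, and we set $b=1$.

*MNL demand.* Product $j$ has attraction $\nu^i_j=b\mu^i_j/C$, where $b\ge1$ is a known constant. The customer buys $j\in S$ with probability $\nu^i_j/(1+\sum_{j'\in S}\nu^i_{j'})$, and otherwise buys nothing. Here $\kappa=1$.

Let $f(S,\mu)\in[0,1]$ be the expected revenue divided by $\kappa$, and let $g(S,\mu)=\max_{|S'|\le C}f(S',\mu)-f(S,\mu)$.

**Market Heterogeneity and Regret.** A *cluster* is a maximal set of profiles with the same preference vector. There are at most $K\le I$ clusters. The regret of a policy $\pi$ is

$$R^\pi(T)=\kappa\,\mathbb E\sum_{t=1}^T g(S_t,\mu^{i_t}).$$

The minimax regret $R^*(T)$ is the infimum over policies of the supremum over prices, arrival distributions and preferences.

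**Notation.** Let $L=\lceil c_0\ln(2INT)\rceil\ge1000$, where $c_0$ is a sufficiently large constant depending only on $b$. We write $x\lesssim y$ if $x\le L^\alpha y$ for an absolute constant $\alpha$, and $x\approx y$ if $x\lesssim y\lesssim x$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-L}$ times a fixed polynomial in $I,N,T,L$.

Vectors indexed by products carry the Euclidean norm $|\cdot|$. Vectors indexed by profiles carry the inner product $\langle x,y\rangle=I^{-1}\sum_i x_iy_i$ and its norm $\|\cdot\|$. For a matrix $W$ with $I$ rows, $W^i$ is a row, $W_j$ is a column, and $W_S$ is the submatrix with columns $S$. Its operator norm $\|W\|$, Frobenius norm $\|W\|_F$ and adjoint $W^*$ refer to these inner products.

**Model Discussion.** Under our MNL assumption, the no-purchase probability is at least $1/(1+b)$. The common normalization $\nu^i_j\le1$ corresponds to $b=C$. It is covered for fixed $C$, but we claim no sharp dependence on $C$ under it. We make no attempt to reduce the powers of $L$, which are large.

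## 4 Dynamic Assortment Personalization

We describe the policy for customers who arrive in *sweeps*, each containing one customer of every profile. Appendix A.6 reduces i.i.d. arrivals to this case.

### 4.1 Groups and Queries

The policy maintains a partition of the profiles into *groups*. It starts with one group and only ever splits groups. A *cell* is a nonempty intersection of a group with a cluster. Groups are known to the retailer, whereas cells are not.

In each epoch, the policy fixes an integer $n\le2CT$ and estimates an $I\times N$ matrix $W$ whose rows are constant on cells. A *query* is a pair $(i,S)$ with $|S|\le C$. It returns a vector $Y\in\mathbb R^S$, drawn independently from a law that depends only on $(i,S)$, such that

$$\mathbb EY=W^i_S,\qquad \mathbb EYY^\top\preceq \mathrm{Id},\qquad |Y|^2\lesssim nC\ \text{ with probability at least }1-e^{-L}.\tag{2}$$

In particular, $|W^i_S|\le1$. A *batch* consists of at most $n$ queries per profile, chosen in advance. Put $Q=nI$.

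### 4.2 Recursive Screening Policy

Start with estimates $\hat\mu^i=0$. Epoch $e=1,2,\dots$ lasts $L^{\alpha_3}2^e$ sweeps, for a large constant $\alpha_3$.

**Step 1 (Design).** Set $n=\kappa2^e$ and $\rho=\sqrt{D/Q}$. From $\hat\mu^i$, compute the assortment $\hat S^i$ and the weights $\gamma^i_j\in(0,1]$ of Section 4.4. The matrix to be estimated is

$$W^i_j=\tfrac14\sqrt{\gamma^i_j/C}\;\mu^i_j.\tag{3}$$

**Step 2 (Estimation).** Run the procedure of Section 4.3 to obtain $\hat W$. Answer its queries as in Lemma 1, and offer $\hat S^i$ at all remaining visits of profile $i$.

**Step 3 (Update).** Set $\hat\mu^i_j$ to $4\sqrt{C/\gamma^i_j}\,\hat W^i_j$, clipped to $[0,1]$.

Estimates and weights stay constant on groups, so $W$ is indeed constant on cells.

### 4.3 Mapping and Preference Estimation

Let $\Pi$ be the projection that averages within the current groups. Define the residual $X=(\mathrm{Id}-\Pi)W$ and the within-group variances $v_j=\|X_j\|^2$. Splitting groups never increases $v_j$. For $l=0,\dots,l^*:=\lfloor\log_2C\rfloor$, put

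$$v=L^{\alpha_1}\frac{I+N}{CQ},\qquad \zeta_l^2=L^{\alpha_2}2^{-l}\frac{I+N}{Q},\qquad \lambda_l=L^2\zeta_l,\qquad m_l=\lceil6LC2^{-l}\rceil.$$

The constants $\alpha_1,\alpha_2,\alpha_3$ are chosen sufficiently large, in this order. In particular, $\zeta_l^2\ge m_lv$.

The procedure has three components, specified fully in Appendices A.2 and A.3.

- **Refine**$(A)$, for a set $A$ of at least $C$ products, splits groups so as to make the average of $v_j$ over $A$ small. If $KC<N$, this average becomes at most $v$.
- The **variance test** flags products with large $v_j$.
- The **instrument test** flags small sets of products whose residuals can be predicted from those of a given set of *instruments*.

A product that a test does not flag is *released*. To **screen** a set $A$ with a test, repeat the following while $|A|>C$: run Refine$(A)$, test $A$, and replace $A$ by the flagged set. The products left at the end are the *survivors*.

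If $Q<N$, the procedure returns $\hat W=0$. Otherwise, if $KC\ge N$, it runs Refine$(\mathcal N)$. In the remaining case it runs the following steps, starting from $B_0=\mathcal N$.

1. **Descent.** For $l=0,\dots,l^*$, screen $B_l$ with the level-$l$ variance test. Call the survivors $A^0_l$, and put $B'_l=B_l\setminus A^0_l$. Form $B_{l+1}$ by keeping each element of $B'_l$ independently with probability $1/2$.
2. **Ascent.** Put $A_{l^*}=A^0_{l^*}$. For $l=l^*-1,\dots,0$, perform $L^3$ screenings with the level-$l$ instrument test and instruments $A_{l+1}$. Each screening starts from all of $B'_l$. Let $A_l$ be the union of $A^0_l$ and all their survivors.
3. **Completion.** Pad $A_0$ to at least $C$ products and run Refine$(A_0)$.

In both nontrivial cases, the procedure then returns an estimate $\hat W$ of the group means $\Pi W$.

**Proposition 1.** *Suppose that $W$ is constant on cells and that queries satisfy (2). W.h.p., the procedure uses $\lesssim1$ batches and*

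$$\frac1I\sum_{i=1}^I\max_{|S|\le C}|\hat W^i_S-W^i_S|^2\lesssim \frac DQ.$$

The repeated screenings keep the loss per level to a factor $1+O(1/L)$. A logarithmic loss per level would compound over the $\log_2C$ levels.

### 4.4 Assortment Optimization

Fix a profile and drop its index. Define scores $u_j\in[-b,b]$ by $u_j=r_j\hat\mu_j$ under independent demand, and by $u_j=b\hat\mu_j(r_j-\max_Sf(S,\hat\mu))$ under MNL demand. Represent empty slots by $C$ dummy products of score zero. Let $\hat S$ consist of $C$ products of highest score, and put

$$\ell(S)=\frac1C\Big(\sum_{j\in\hat S}u_j-\sum_{j\in S}u_j\Big).$$

Let $\tau$ solve $\sum_{j\in\hat S}(\tau-u_j)^+=C\rho$. Set $\gamma_j=1$ for $j\in\hat S$, and $\gamma_j=\rho/(\tau-u_j)$ otherwise.

**Lemma 1.** *In both demand models, the following hold.*

*(i) For every assortment $S$, $\ g(S,\hat\mu)\le\ell(S)\le(1+b)\,g(S,\hat\mu)$.*

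*(ii) For every assortment $S$, $\ C^{-1}\sum_{j\in S}1/\gamma_j\le2+\ell(S)/\rho$.*

*(iii) Any $n$ queries to this profile, chosen in advance, can be answered so that (2) holds for the matrix (3). W.h.p., this takes $\lesssim n/\kappa$ visits, and the sum of $\ell$ over the assortments offered is $\lesssim n\rho/\kappa$.*

## 5 Value of Pooling Information

The results of this section hold for both demand models of Section 3.

**Theorem 1.** *For all $1\le K\le I$, $1\le C\le N$ and $T\ge1$, there is a policy that knows $K$ and satisfies*

$$R^\pi(T)\lesssim\sqrt{\kappa DT}+\kappa I$$

*for all prices, all arrival distributions, and all preferences with at most $K$ clusters.*

**Theorem 2.** *There is an absolute constant $c_1>0$ such that, if $2\le K\le I$ and $N\ge3C$, then for all $T\ge1$,*

$$R^*(T)\ge c_1\min\{\kappa T,\ \sqrt{\kappa DT}+\kappa I\}.$$

*The bound holds even with uniform arrivals and unit prices.*

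Regret never exceeds $\kappa T$, so the theorems match at every horizon. The term $\kappa I$ is the cost of each profile's first visit.

Let $R^*_{\text{s-orc}}(T)$ be the minimax regret of a retailer who is told the clusters.

**Corollary 1.** *If $2\le K\le I$, $N\ge3C$ and $T\ge\max\{D/\kappa,\kappa I\}$, then*

$$\frac{R^*(T)}{R^*_{\text{s-orc}}(T)}\approx\sqrt{1+\frac{I}{\max\{N,KC\}}}.$$

Thus a retailer can distinguish about $\max\{N,KC\}$ profiles before ignorance of the segments affects its regret rate. At the other extreme, a market with no cluster structure has $K=I$ and $D\approx IN$. Pooling reduces this effective dimension by the factor $D/(IN)=K/I+\min\{K/N,1/C\}$.

**Proposition 2.** *A variant of the policy runs in time polynomial in $I,N,T$ and satisfies Theorem 1 with $CD$ in place of $D$.*

For a display of fixed size, the optimal rate is therefore attainable in polynomial time.

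## 6 Conclusion

We have determined, up to logarithms, the minimax regret of assortment personalization with a known bound on the number of segments. The result covers independent demand and MNL demand with attractions of order at most $1/C$. Three questions remain open: whether the rate can be attained without knowing $K$, whether it can be attained in polynomial time for large $C$, and whether it persists uniformly in $C$ when attractions are only bounded by one.

## Appendix A: Proofs

Every step uses fresh queries. We analyze it conditionally on the past, assuming that no earlier high-probability event has failed. There are polynomially many such events, so for large $c_0$ they all hold with probability at least $1-1/T$. Failure therefore adds at most $\kappa$ to the regret. If a step would exceed its high-probability budget, the policy offers arbitrary assortments from then on.

### A.1 Concentration

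We use Chernoff bounds, which also hold for sampling without replacement (Hoeffding 1963). We also use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $Z_k$ be independent centered $d_1\times d_2$ matrices of norm at most $B$, and suppose that $\|\sum\mathbb EZ_kZ_k^*\|$ and $\|\sum\mathbb EZ_k^*Z_k\|$ are at most $\sigma^2$. Then

$$\mathbb P\Big(\Big\|\sum Z_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\sigma^2+2Bt/3}\Big).$$

**Lemma A.1.** *(i) Let $Z_k$ be independent scalars with $\sum\mathbb EZ_k^2\le V$. Clip each at $\pm\sqrt{V/x}$. With probability at least $1-2e^{-x}$, the clipped sum is within $4\sqrt{Vx}$ of $\sum\mathbb EZ_k$.*

*(ii) Let $\mathcal F$ be a known finite family of matrices with columns in $A$. One batch estimates $\langle F,W\rangle:=\sum_j\langle F_j,W_j\rangle$ for all $F\in\mathcal F$, w.h.p. with error at most*

$$4\|F\|_F\sqrt{\lceil|A|/C\rceil(L+\ln|\mathcal F|)/Q}.$$

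*Proof.* (i) Clipping introduces a bias of at most $\sqrt{Vx}$. Bernstein's inequality bounds the deviation by $(\sqrt2+4/3)\sqrt{Vx}$.

(ii) Divide $A$ into $h=\lceil|A|/C\rceil$ sets of size at most $C$. Let each of the $Q$ queries use a uniformly random one, $S$, and put $Z=h\,(F^i_S\cdot Y)/Q$. The means sum to $\langle F,W\rangle$. By (2), the second moments sum to at most $h\|F\|_F^2/Q$. Apply (i) and a union bound. □

By (i), $t$ repetitions of a query estimate $a\cdot W^i_S$ within $4\sqrt{L/t}$, for any given unit vector $a$, with probability at least $1-2e^{-L}$.

### A.2 Splitting Groups

Suppose each profile has a feature vector that lies within sup-distance 1 of a vector depending only on its cell. A *split* does the following separately in each group. Take an unassigned profile and draw an exponential radius with mean $4L^7$. Make a new group of all unassigned profiles whose features lie within that sup-distance of its features. Repeat until all profiles are assigned.

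**Lemma A.2.** *W.h.p., throughout the first $L^7$ splits, all radii are at most $4L^8$ and there are at most $2KL$ cells.*

*Proof.* The first claim is the exponential tail bound. For the second, the features in a cell have diameter at most 2. By memorylessness, a ball that touches the unassigned part of a cell contains all of that part with conditional probability at least $1-1/(2L^7)$. The number of pieces of the cell is thus dominated by a geometric variable with this success probability.

Cells of one cluster lie in different groups, so they are split using independent radii. A geometric sum of i.i.d. geometric variables is geometric, and the success probabilities multiply. Hence the final number of cells of a cluster is dominated by a geometric variable with success probability $(1-1/(2L^7))^{L^7}\ge1/2$. It exceeds $2L$ with probability at most $4^{-L}$. □

We verify in A.4 that at most $L^7$ splits occur.

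**Definition of Refine$(A)$.**

1. Let $h=1,2,4,\dots$, up to the first value with $hC\ge|A|$. Draw a uniform subset $A^{(h)}\subseteq A$ of size $\min\{hC,|A|\}$. Estimate every $W^i_j$ with $j\in A^{(h)}$ within $\sigma_h:=6\sqrt{hL/n}$. If $h\le n$, this takes $\lfloor n/h\rfloor$ queries per profile on each of at most $h$ sets. If $h>n$, the estimate zero suffices.
2. Let $\mathcal M$ consist of the matrices on $A^{(1)}$ with at most $2KL$ distinct rows and entries in $Q^{-1}\mathbb Z\cap[-1,1]$. Apply Lemma A.1(ii) to all nonzero differences $F$ of such matrices, obtaining estimates $\mathrm{est}(F)$. Choose $\hat U\in\mathcal M$ to minimize the discrepancy $\max_F|\langle F,\hat U\rangle-\mathrm{est}(F)|/\|F\|_F$.
3. For each pair of distinct rows of $\hat U$, let $a$ be the unit vector along their difference. Estimate $a\cdot W^i_{A^{(1)}}$ within $\sigma_1$ for every $i$.
4. Split the groups. The features are the estimates of steps 1 and 3, each divided by its error bound.

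**Lemma A.3.** *W.h.p., after Refine$(A)$,*

$$\frac1{|A|}\sum_{j\in A}v_j\lesssim\frac{I+KC}{CQ}.$$

*Proof.* We have $\ln|\mathcal M|\lesssim I+KC$, and some $U\in\mathcal M$ satisfies $\|U-W_{A^{(1)}}\|_F\le\sqrt C/Q$. So the discrepancy of $U$, and hence that of $\hat U$, is $\lesssim\sqrt{(I+KC)/Q}$. Taking $F=\hat U-U$ bounds $\|\hat U-U\|_F$ by the sum of the two discrepancies. Thus the errors $\epsilon_i=|\hat U^i-W^i_{A^{(1)}}|$ satisfy

$$I^{-1}\sum_i\epsilon_i^2\lesssim(I+KC)/Q.\tag{4}$$

Let $i,i'$ lie in the same new group. Put $d=W^i-W^{i'}$ and $\Lambda=8L^8+2$. Then $|d_j|\le\Lambda\sigma_h$ on $A^{(h)}$. The component of $d_{A^{(1)}}$ along $\hat U^i-\hat U^{i'}$ has length at most $\Lambda\sigma_1$, and the orthogonal component has length at most $\epsilon_i+\epsilon_{i'}$. Therefore

$$|d_{A^{(1)}}|^2\lesssim1/n+\epsilon_i^2+\epsilon_{i'}^2.\tag{5}$$

All row differences $d$ are fixed before the subsets are drawn. So w.h.p. each has the following two properties.

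- For every $h$, if $|d_j|\le\Lambda\sigma_h$ on $A^{(h)}$, then this inequality fails on at most a fraction $L/(hC)$ of $A$. For the largest $h$, it fails nowhere.
- The mean of $\min\{d_j^2,\Lambda^2\sigma_1^2\}$ over $A$ is at most twice its mean over $A^{(1)}$, plus $O(L\Lambda^2\sigma_1^2/C)$.

Coordinates with $\Lambda\sigma_h<|d_j|\le\Lambda\sigma_{2h}$ therefore contribute at most $\Lambda^2\sigma_{2h}^2L/(hC)\lesssim1/(nC)$ to the mean of $d_j^2$ over $A$. Summing over $h$ and using (5),

$$|d_A|^2/|A|\lesssim(1/n+\epsilon_i^2+\epsilon_{i'}^2)/C.$$

Now draw a *random pair*: $i$ is uniform, and $i'$ is uniform in the group of $i$. Then $i'$ is also uniform, and $\mathbb Ed_j^2=2v_j$. Take expectations and use (4). □

If $KC<N$, the bound of Lemma A.3 is at most $v$ for large $\alpha_1$.

### A.3 The Two Tests

Call a test *sound* if its flagged set $A'$ satisfies $\sum_{j\in A'}v_j\ge2v|A'|$.

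A product reaches $B_l$ only by winning $l$ fair coin tosses. Hence w.h.p. $|B_l|\le6LN2^{-l}$, and $|S\cap B_l|\le m_l$ for any fixed $S$ with $|S|\le C$. Level-$l$ tests are run only if $|B_l|>C$ and $KC<N$. Since $2^l\le C$, we may assume

$$C\lesssim N2^{-l},\qquad K\le N2^{-l},\qquad \lceil|B_l|/C\rceil\lesssim N2^{-l}/C.\tag{6}$$

In this subsection we drop the index $l$ from $\zeta_l$, $\lambda_l$ and $m_l$.

**Lemma A.4 (variance test).** *There is a test on $A\subseteq B_l$ that w.h.p. uses $\lesssim1$ batches, is sound, and releases only products with $v_j\le500\zeta^2$.*

*Proof.* Divide $A$ into $h=\lceil|A|/C\rceil$ sets of size at most $C$, and put $q=Q/h\ge1$. Let $t_*$ be the largest power of two not exceeding $\min\{n,q\}$.

For each set and each $t=1,2,4,\dots,t_*$, draw $\lceil q/t\rceil$ independent random pairs, and query both members $t$ times. Fix $j$ in the set and put $d=W^i_j-W^{i'}_j$. We obtain an estimate $\tilde d$ that is within $s_t:=8\sqrt{L/t}$ of $d$, except with probability $4e^{-L}$. At scale $t_*$, also form two independent unbiased estimates $d',d''$, each from $t_*$ further queries per member. Each scale uses $O(Q/t)$ pairs, so w.h.p. each profile receives $\lesssim n$ queries.

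Define

$$Z_t=s_t^2\,\mathbf 1\{|\tilde d|>2s_t\},\qquad Z_*=d'd''\,\mathbf 1\{|\tilde d|\le4s_{t_*}\}.$$

We ignore the exceptional events, which change the moments below by a negligible $O(L^2e^{-L})$. The variable $Z_t$ vanishes if $|d|\le s_t$, and equals $s_t^2$ if $|d|>3s_t$. Since $|d|\le2<s_1$,

$$\frac{d^2}{18}\mathbf 1\{|d|>3s_{t_*}\}\le\sum_t\mathbb E[Z_t\mid d]\le2d^2,\qquad d^2\,\mathbf 1\{|d|\le3s_{t_*}\}\le\mathbb E[Z_*\mid d]\le d^2.$$

Hence $\mathbb EZ_*+\sum_t\mathbb EZ_t\in[v_j/9,\,6v_j]$.

By the Chernoff bound, the sample mean of $Z_t$ is within a factor 2 of $\mathbb EZ_t$, up to an additive $O(Ls_t^2t/q)\lesssim1/q$. Also $\mathbb EZ_*^2\le(25s_{t_*}^2+2/t_*)^2$, so Lemma A.1(i) estimates $\mathbb EZ_*$ with error $\lesssim1/\sqrt{t_*q}$. By (6) and $1/C\le2^{-l}$, the total additive error is

$$\lesssim\frac1q+\frac1{\sqrt{nq}}=\frac{h+\sqrt{hI}}{Q}\lesssim2^{-l}\frac{I+N}Q.$$

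For large $\alpha_2$, the sum $\hat v_j$ of these estimates therefore satisfies $v_j/18-\zeta^2\le\hat v_j\le12v_j+\zeta^2$. Flag $j$ if $\hat v_j\ge25\zeta^2$. A flagged product has $v_j\ge2\zeta^2\ge2v$, and a released one has $v_j\le468\zeta^2$. □

Call a vector *admissible* if it has Euclidean norm at most 1 and at most $m$ nonzero entries.

**Lemma A.5 (instrument test).** *There is a test on $A\subseteq B_l$ that uses $\lesssim1$ batches and w.h.p. is sound and has the following property. Let $w$ be admissible and supported on released products. Let $a$ be admissible and supported on $A_{l+1}$, with $\|Xa\|\le\lambda$. Then*

$$\langle Xa,Xw\rangle\le\lambda^2+\zeta\|Xw\|.\tag{7}$$

*Proof.* We first measure the instruments. Since $|A_{l+1}|\le(L^3+1)C$, they can be divided into $\lesssim1$ sets of size at most $C$. Query each set $n$ times for each profile, and write the matrix of averages as $W_{A_{l+1}}+\Xi$. Let $P$ be the projection that averages within cells. We claim that w.h.p.

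$$\|\Xi\|^2\lesssim(I+C)/Q,\qquad\|P\Xi\|^2\lesssim(K+C)/Q.\tag{8}$$

It suffices to treat one set $S$. The norm of $P\Xi_S$ is the Euclidean operator norm of a sum of independent matrices $Pe_i(Y-W^i_S)^\top/(n\sqrt I)$. By (2), the two variance parameters are at most $C/Q$ and $\operatorname{tr}(P)/Q$. Moreover, $\operatorname{tr}(P)\le2KL$.

Replace $Y$ by zero when it violates the norm bound in (2). W.h.p. this changes no response, and by Cauchy–Schwarz it moves each mean by at most $e^{-L/2}$. The summands now have norm $\lesssim\sqrt{C/Q}$, and matrix Bernstein gives the second bound in (8). Replacing $P$ by $\mathrm{Id}$ gives the first.

Put $\hat X=(\mathrm{Id}-\Pi)(W_{A_{l+1}}+\Xi)$, which is known. Take admissible $a$ on $A_{l+1}$ and $w$ on $A$. The columns of $X$ are constant on cells and orthogonal to the range of $\Pi$, so

$$\langle\hat Xa,W(2w-a)\rangle=2\langle Xa,Xw\rangle-\|Xa\|^2+\langle P\Xi a,X(2w-a)\rangle.\tag{9}$$

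By (6) and (8), the last term has absolute value $\lesssim\sqrt{2^{-l}N/Q}\,(\|Xa\|+\|Xw\|)$.

The left side of (9) is $\langle F,W\rangle$ for $F=(\hat Xa)(2w-a)^\top$, whose columns lie in $B_l$. Estimate it by Lemma A.1(ii) for all admissible pairs on a grid of mesh $(NQ)^{-3}$. The logarithm of their number is $\lesssim m\lesssim C2^{-l}$. By (6) and (8), the error is

$$\lesssim\|\hat Xa\|\,2^{-l}\sqrt{N/Q}\lesssim\|Xa\|\sqrt{2^{-l}N/Q}+2^{-l}(I+N)/Q.$$

For an arbitrary admissible pair, let $G(a,w)$ be the estimate at the grid point obtained by rounding toward zero. Rounding has a negligible effect because $\|X\|\le\sqrt N$. For large $\alpha_2$, we conclude that

$$\big|G(a,w)-2\langle Xa,Xw\rangle+\|Xa\|^2\big|\le\zeta\,(\zeta+\|Xa\|+\|Xw\|).\tag{10}$$

The test is as follows. While some admissible pair, with $w\ne0$ supported on unflagged products, has $G(a,w)\ge\lambda^2/2$, flag the support of $w$.

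For such a pair, put $x=\|Xa\|$ and $y=\|Xw\|$. By (10),

$$\lambda^2/2\le2xy-x^2+\zeta(\zeta+x+y)\le(y+2\zeta)^2.$$

Hence $\sum_{j\in\operatorname{supp}w}v_j\ge y^2\ge2\zeta^2\ge2mv$. The flagged supports are disjoint and have size at most $m$, so the test is sound.

For a pair as in the statement, $G(a,w)<\lambda^2/2$ unless $w=0$. Then (10) gives $2\langle Xa,Xw\rangle\le\frac32\lambda^2+\zeta(\zeta+\lambda+\|Xw\|)$, which implies (7). □

### A.4 Proof of Proposition 1

If $Q<N$, the error is at most $1\le D/Q$. Assume from now on that $Q\ge N$.

**Length.** In a screening, Refine makes the average variance on $A$ at most $v$. A sound test then flags at most half of $A$. So each screening has at most $L$ rounds, and the procedure uses $\lesssim1$ batches. There are at most $L$ epochs and at most $L$ levels, so fewer than $L^7$ splits occur in all.

**Group means.** For a group containing a fraction $\omega$ of the profiles, Lemma A.1(ii) estimates each of its $N$ means with squared error $\lesssim N/(CQ\omega)$. There are at most $2KL$ groups. So $\hat W-\Pi W$ contributes $\lesssim KN/Q$ to the error, and it remains to prove that the final residual satisfies

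$$I^{-1}\sum_i\max_{|S|\le C}|X^i_S|^2\lesssim D/Q.\tag{11}$$

If $KC\ge N$, Lemma A.3 bounds the left side by $\sum_jv_j\lesssim N(I+KC)/(CQ)=D/Q$. So assume $KC<N$, in which case $D=K(I+N)$.

We first show that, for any $S$ with $|S|\le C$ fixed before the procedure starts, w.h.p. the final residual satisfies

$$\|X_S\|^2\lesssim(I+N)/Q.\tag{12}$$

Call $x\in\mathbb R^I$ *centered* at a given time if $\Pi x=0$ at that time. Then $W^*x=X^*x$, and $x$ was also centered at all earlier times.

**Step 1: Halving.** Fix $l<l^*$ and put $S'=S\cap B'_l$. Using the residual at the time $B_{l+1}$ is drawn, let

$$\Sigma=\sum_{j\in S'}X_jX_j^*,\qquad\Sigma'=2\sum_{j\in S\cap B_{l+1}}X_jX_j^*,\qquad\beta=500L^4\zeta_l^2.$$

The difference $\Sigma-\Sigma'$ is a sum of the operators $X_jX_j^*$ with independent random signs. Multiply it on both sides by $(\Sigma+\beta\,\mathrm{Id})^{-1/2}$. By Lemma A.4, the resulting summands have norm at most $L^{-4}$, and their squares sum to at most $L^{-4}\mathrm{Id}$.

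Matrix Bernstein gives $\Sigma-\Sigma'\preceq(\Sigma+\beta\,\mathrm{Id})/L$ w.h.p. Since $L\ge1000$, it follows that $\Sigma\preceq(1+2/L)\Sigma'+\lambda_l^2\,\mathrm{Id}$. So every $x$ that is centered at this or a later time satisfies

$$|W_{S'}^*x|^2\le2(1+2/L)\,|W^*_{S\cap B_{l+1}}x|^2+\lambda_l^2\|x\|^2.\tag{13}$$

**Step 2: The invariant.** Define $\eta_{l^*}=\lambda_{l^*}$ and, for $l<l^*$,

$$\bar\eta_l=\sqrt2(1+1/L)\eta_{l+1}+2\lambda_l,\qquad\eta_l=(1+3/L)\bar\eta_l+\sqrt L\lambda_l.$$

We prove by downward induction that, once $A_l$ has been formed, every centered $x$ satisfies

$$|W^*_{(S\cap B_l)\setminus A_l}\,x|\le\eta_l\|x\|.\tag{14}$$

At level $l^*$, the set has at most $12L$ elements, each with variance at most $500\zeta_{l^*}^2$. So (14) holds there.

Assume (14) at level $l+1$, and write $\bar\eta,\lambda,\zeta$ for the level-$l$ quantities. If $|B'_l|\le C$, the set in (14) is empty. Otherwise, number the tests in all $L^3$ screenings consecutively. At test $t$, let $\Pi^t$ and $X^t$ be the projection and the residual, and let $S'_t$ be the part of $S'$ released by that test.

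Put $J=S\cap A_{l+1}$. Give $\mathbb R^I\oplus\mathbb R^J$ the norm $\|(z,z')\|^2=\|z\|^2+|z'|^2$, and define the subspaces

$$\mathcal V_t=\{(z,z'):\ \Pi^tz=0,\ \ W_J^*z+\lambda z'=0\}.$$

These decrease with $t$. For $(z,z')\in\mathcal V_t$, the induction hypothesis gives $|W^*_{S\cap B_{l+1}}z|^2\le\lambda^2|z'|^2+\eta_{l+1}^2\|z\|^2$. Thus (13) yields

$$|W_{S'}^*z|\le\bar\eta\,\|(z,z')\|\qquad\text{for all }(z,z')\in\mathcal V_t.\tag{15}$$

**Step 3: One test.** Let $x$ be centered at test $t$, with $\|x\|\le1$. Let $\mathbf z_t=(z_t,z'_t)$ be the orthogonal projection of $(x,0)$ onto $\mathcal V_t$.

Among pairs whose first component is centered, the orthogonal complement of $\mathcal V_t$ is $\{(X^ta,\lambda a):a\in\mathbb R^J\}$. Hence $(x,0)-\mathbf z_t=(X^ta/\lambda,\,a)$ for some $a$. This vector has norm at most 1, so $|a|\le1$ and $\|X^ta\|\le\lambda$.

Both $J$ and $S'_t$ have at most $m_l$ elements. For any unit vector $w$ supported on $S'_t$, inequality (7) therefore gives

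$$\langle Ww,x-z_t\rangle=\langle X^tw,X^ta\rangle/\lambda\le\lambda+\|X^tw\|/L^2.\tag{16}$$

If $X^tw\ne0$, apply (15) and (16) to the particular vector $x=X^tw/\|X^tw\|$. This gives $\|X^tw\|\le\bar\eta+\lambda+\|X^tw\|/L^2$. As $\lambda\le\bar\eta/2$, we get $\|X^tw\|\le2\bar\eta$. Substituting in (16) for general $x$ gives

$$|W^*_{S'_t}(x-z_t)|\le\lambda+2\bar\eta/L^2.\tag{17}$$

**Step 4: One screening.** Let $x$ be centered after all $L^3$ screenings, with $\|x\|\le1$. The subspaces are nested, so $\|\mathbf z_s-\mathbf z_t\|^2=\|\mathbf z_s\|^2-\|\mathbf z_t\|^2$ for $s\le t$. The numbers $\|\mathbf z_t\|^2$ are non-increasing and lie in $[0,1]$.

Hence there is a screening, which may depend on $x$, during which they fall by at most $L^{-3}$. Let $\mathbf z=(z,z')$ be the projection at its last test. Each of its tests $t$ has $\mathbf z_t-\mathbf z\in\mathcal V_t$ and $\|\mathbf z_t-\mathbf z\|\le L^{-3/2}$.

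This screening has at most $L$ tests. Their sets $S'_t$ are disjoint and cover $(S\cap B_l)\setminus A_l$. On $S'_t$, decompose $x=z+(z_t-z)+(x-z_t)$. The first term is the same for all $t$, so (15) bounds its total contribution by $\bar\eta$. Using (15) and (17) for the other two terms,

$$|W^*_{(S\cap B_l)\setminus A_l}\,x|\le\bar\eta+\sqrt L\,\big(\bar\eta L^{-3/2}+\lambda+2\bar\eta L^{-2}\big)\le\eta_l.$$

This proves (14).

The recursion for $\eta_l$ implies

$$2^{l/2}\eta_l\le(1+5/L)\,2^{(l+1)/2}\eta_{l+1}+2\sqrt L\lambda_0.$$

Since $l^*\le L$, we get $\eta_0\le e^5(1+2L^{3/2})\lambda_0\lesssim\sqrt{(I+N)/Q}$. The final Refine gives $\sum_{j\in A_0}v_j\le|A_0|v\lesssim(I+N)/Q$. Together these prove (12).

**Step 5: All assortments at once.** For profiles $i,i'$, let $S(i,i')$ consist of $C$ coordinates where $W^i-W^{i'}$ is largest in absolute value. These sets form a family $\mathcal S$ of size at most $I^2$, fixed before the procedure starts. So w.h.p. (12) holds for all of them.

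The row $X^i$ is the average of $W^i-W^{i'}=X^i-X^{i'}$ over $i'$ in the group of $i$. By convexity, for a random pair,

$$\mathbb E\max_{|S|\le C}|X^i_S|^2\le\mathbb E\,|(X^i-X^{i'})_{S(i,i')}|^2\le4\,\mathbb E\max_{S\in\mathcal S}|X^i_S|^2.$$

If the cell of $i$ contains a fraction $\omega$ of the profiles, then $\omega|X^i_S|^2\le\|X_S\|^2$. By (12), each cell thus contributes $\lesssim(I+N)/Q$ to the right side. There are at most $2KL$ cells, which proves (11). □

### A.5 Proof of Lemma 1

(i) Under independent demand, $\ell(S)=g(S,\hat\mu)$. Under MNL demand, let $f^*=\max_Sf(S,\hat\mu)$, and let $\hat\nu(S)\le b$ be the total estimated attraction of $S$. Then

$$C^{-1}\sum_{j\in S}u_j=f^*-(1+\hat\nu(S))\,g(S,\hat\mu).$$

The maximum of this expression is $f^*$, so $\ell(S)=(1+\hat\nu(S))\,g(S,\hat\mu)$.

(ii) Call the slots of $\hat S$ with score below $\tau$ *free*, and let $c\ge1$ be their number. The lowest score in $\hat S$ is at most $\tau-C\rho/c$. Hence $0<\gamma_j\le c/C$ for $j\notin\hat S$. Pad $S$ with dummies to size $C$. Then

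$$\sum_{j\in S\setminus\hat S}\frac{\rho}{\gamma_j}=\sum_{j\in S\setminus\hat S}(\tau-u_j)=C\ell(S)+\sum_{j\in\hat S\setminus S}(\tau-u_j)\le C\ell(S)+C\rho.$$

The products in $S\cap\hat S$ add at most $C$ to $\sum_j1/\gamma_j$. This proves (ii).

(iii) Since $D\ge I$, we have $\rho\ge n^{-1/2}$. Also $\tau\le b+\rho$. Hence $n\rho\ge1$ and $1/\gamma_j\le1+2b/\rho\lesssim n$. Placing $j\notin\hat S$ in a free slot increases $\ell$ by at most $(\tau-u_j)/C=\rho/(C\gamma_j)$.

*Independent demand.* A query on $S$ picks at most one product, choosing $j\in S$ with probability $\gamma_j/(4C)$. It returns $\sqrt{C/\gamma_j}\,Ze_j$, where $Z$ is a fresh purchase indicator for $j$. If it picks nothing, it returns zero. This satisfies (2) with the mean (3).

Since $n\ge C$, w.h.p. each product is picked $\lesssim n/C$ times, and there are $\lesssim nc/C$ picks outside $\hat S$. Serve the picks inside $\hat S$ by offering $\hat S$. List the other picks product by product, and deal them cyclically to a sufficiently large number, $\lesssim n/C$, of visits. No visit then receives a product twice or more than $c$ products, so the picks fit in the free slots.

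The bound on a query's contribution to $\sum\ell$ has mean at most $\rho/C$, and is always $\lesssim n\rho/C$. By the Chernoff bound, the total is w.h.p. $\lesssim n\rho/C$.

*MNL demand.* For a query on $S$, toss a fair coin. On heads, offer $\hat S$ and call the products of $S\cap\hat S$ *active*. On tails, draw a subset of $S\setminus\hat S$ with inclusion probabilities $\gamma_j$ and size at most $c$. Systematic sampling does this, because the probabilities sum to at most $c$. Place these products in free slots and call them active. Overall, each $j\in S$ is active with probability $\gamma_j/2$.

Repeat the assortment until the first no-purchase, and let $k_j$ count the purchases of $j$. The counts have generating function $(1+\sum_j\nu_j(1-s_j))^{-1}$, where the sum is over offered products. So $\mathbb Ek_j=\nu_j$ and $\mathbb Ek_jk_{j'}=2\nu_j\nu_{j'}+\nu_j\mathbf 1\{j=j'\}$. Return

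$$Y_j=\frac1{2b}\sqrt{C/\gamma_j}\;k_j\,\mathbf 1\{j\text{ is active}\}.$$

Its mean is (3). The matrix $\mathbb EYY^\top$ is the sum of a diagonal matrix with entries at most $1/8$ and a matrix with entries in $[0,1/(4C)]$. Its norm is therefore less than 1.

A query takes $O(bL)$ visits with probability at least $1-e^{-L}$. This gives the norm bound in (2) and the bound on the number of visits. The assortment of each query has $\mathbb E\ell\le\rho$ and $0\le\ell\le2b$. The Chernoff bound now gives $\sum\ell\lesssim n\rho$ over all visits. □

### A.6 Proofs of Theorem 1 and Proposition 2

**Arrivals in sweeps.** By Proposition 1 and Lemma 1(iii), the estimation step fits in its epoch when $\alpha_3$ is large.

Fix a profile and an epoch $e$. Let $\hat\mu$ and $\hat\mu'$ be the estimates before and after the epoch. Write $g$, $\hat g$ and $\hat g'$ for the gaps under $\mu$, $\hat\mu$ and $\hat\mu'$. Let $\varepsilon=\max_{|S|\le C}|\hat W^i_S-W^i_S|$.

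In both demand models, $|\partial f/\partial\mu_j|\le b/C$. By Cauchy–Schwarz, Lemma 1(i)–(ii) and the inequality of arithmetic and geometric means,

$$|f(S,\hat\mu')-f(S,\mu)|\le4b\varepsilon\sqrt{2+\ell(S)/\rho_e}\le\hat g(S)/8+\xi_e,\tag{18}$$

where $\rho_e$ is the epoch's value of $\rho$ and $\xi_e=\rho_e+32b^2(1+b)\varepsilon^2/\rho_e$. By Proposition 1, the average of $\xi_e$ over profiles is $\lesssim\rho_e$.

Let $y_1=1$ and $y_{e+1}=y_e/3+8\xi_e/3$. We claim that in epoch $e$, for all $S$,

$$g(S)\le2\hat g(S)+y_e,\qquad\hat g(S)\le2g(S)+y_e.\tag{19}$$

This is trivial for $e=1$. If it holds for $e$, the right side of (18) is at most $g(S)/4+x$, where $x=y_e/8+\xi_e$. Comparing $S$ with an optimal assortment for $\mu$ gives $g(S)\le\hat g'(S)+g(S)/4+2x$. Comparing $S$ with an optimal assortment for $\hat\mu'$ gives $\hat g'(S)\le\frac54g(S)+2x$. Since $y_{e+1}=8x/3$, these inequalities imply (19) for $e+1$.

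We have $\rho_{e+1}=\rho_e/\sqrt2$ and $1/3<1/\sqrt2$, so the average of $y_e$ over profiles is $\lesssim\rho_e+3^{-e}$. By (19) and Lemma 1, the regret in epoch $e$ is $\lesssim\kappa I2^e(\rho_e+3^{-e})$. In $H$ sweeps, only epochs with $2^e\le2H$ begin. Since $\rho_e=\sqrt{D/(\kappa2^eI)}$, w.h.p. the regret in the first $H\le T$ sweeps is

$$\lesssim\sqrt{\kappa DIH}+\kappa I.\tag{20}$$

The policy does not need to know $H$.

**I.i.d. arrivals.** Let phase $s\ge0$ consist of customers $2^s,\dots,2^{s+1}-1$. At its start, let $k_i$ be the number of past arrivals of profile $i$. By Chernoff bounds, w.h.p. the following hold.

- If $k_i<L^2$, then $p_i\lesssim2^{-s}$. These profiles are offered arbitrary assortments, at a total cost $\lesssim\kappa I$ in the phase.
- If $k_i\ge L^2$, then $p_i$ is within a constant factor of $k_i2^{-s}$.

Sort the latter profiles into buckets according to $\lfloor\log_2k_i\rfloor$. Run a fresh copy of the policy in each bucket, with the same $K$ and $L$. A sweep of a bucket ends when each of its profiles has arrived. During a sweep, offer each profile the same assortment at every visit, and use only the first outcome.

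Arrival probabilities in a bucket are within a constant factor of one another. So the probability that one profile arrives $k$ times before another arrives once decays geometrically in $k$. W.h.p., every profile therefore arrives $\lesssim1$ times per sweep.

A bucket of $I'\le T$ profiles starts at most $1+T/I'$ sweeps. Since $D$ is increasing in $I$, (20) bounds its regret by $\lesssim\sqrt{\kappa DT}+\kappa I$. There are at most $L^2$ buckets over all phases. This proves Theorem 1. □

**Proof of Proposition 2.** Omit steps 2 and 3 of Refine. Then (5) is replaced by $|d_{A^{(1)}}|^2\lesssim C/n$, and the bound of Lemma A.3 becomes $\lesssim I/Q$. Multiply $v$ by $C$, so that $\zeta_0^2\ge v$ still holds.

If $KC\ge N$, refining $\mathcal N$ gives (11) with $CD$ in place of $D$. Otherwise, screen $\mathcal N$ once with the level-0 variance test, and refine the padded survivors. Every assortment then has $\|X_S\|^2\le\sum_{j\in S}v_j\lesssim C(I+N)/Q$. Step 5 of A.4 again gives (11) with $CD$.

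The proof of Theorem 1 now applies with $\rho=\sqrt{CD/Q}$. Both exhaustive searches have been removed, and capacitated MNL optimization takes polynomial time (Rusmevichientong et al. 2010). □

### A.7 Proofs of Theorem 2 and Corollary 1

**Instances.** Take unit prices and uniform arrivals. Divide the profiles as evenly as possible into $G$ populations. Fix $M$ disjoint bundles, each containing $C/k$ products. Each population independently *favors* a uniformly random set of $k$ bundles. We use two families:

1. $G=K$, $M=N$ and $k=C$.
2. $G=I$, $M=\min\{K,\lfloor N/C\rfloor\}$ and $k=1$.

For $\delta\le1/4$, favored products have preference $1/2+\delta$, and all others have preference $1/2$. Under MNL demand, divide these values by $b$, so that the attractions are $(1/2+\delta)/C$ and $1/(2C)$. Both families have at most $K$ clusters and satisfy

$$M-k+1\ge\max\{2k,M/2\}.\tag{21}$$

A customer who is shown $x$ favored products contributes regret at least

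$$\kappa\delta(1-x/C)/4.\tag{22}$$

Under MNL demand, this holds because $V\mapsto V/(1+V)$ has slope at least $1/4$ on $[0,1]$.

**Information.** Suppose that $x$ displayed products change from unfavored to favored. The Kullback–Leibler divergence of the old purchase law from the new one is at most

$$6\delta^2\kappa x/C.\tag{23}$$

Under independent demand, each product contributes at most $\delta^2/(1/4-\delta^2)\le6\delta^2$. Under MNL demand, let $q\le x/(2C)$ be the old probability of buying one of these products. The divergence is $\ln(1+2\delta q)-q\ln(1+2\delta)\le2\delta^2q$.

**One population.** Condition on the arrival sequence and on the other populations' preferences. Suppose this population has $T'\ge1$ customers. Let $\phi_a\in[0,1]$ be the fraction of bundle $a$ that is displayed, averaged over these customers. Then $\sum_a\phi_a\le k$.

Let $U$ be a uniformly random set of $k-1$ bundles, and let $a$ be uniform outside $U$. Write $\mathbb E_U$ for expectation when exactly the bundles in $U$ are favored. By symmetry, the expected fraction of slots holding favored products is the average of $\mathbb E_{U\cup\{a\}}\phi_a$ over $(U,a)$.

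By (21), the average of $\mathbb E_U\phi_a$ is at most $k/(M-k+1)\le1/2$. By (23) and the chain rule, the divergence between the histories under $U$ and $U\cup\{a\}$ is at most $6\delta^2\kappa T'\,\mathbb E_U\phi_a/k$. Its average is at most $12\delta^2\kappa T'/M$. Pinsker's and Jensen's inequalities then bound the expected favored fraction by

$$1/2+\sqrt{6\delta^2\kappa T'/M}.\tag{24}$$

**Summation.** Put $\bar T=1+4T/G$ and $\delta=\frac1{10}\min\{1,\sqrt{M/(\kappa\bar T)}\}$. If $T'\le\bar T$, then (24) is at most $3/4$.

Each population has arrival probability at most $2/G$. By Markov's inequality, each customer belongs with probability at least $1/2$ to a population with at most $\bar T$ customers. By (22), the expected regret is at least $\kappa\delta T/32$. For $T\ge G$, this is at least a constant times

$$\min\{\kappa T,\sqrt{\kappa GMT}\}.\tag{25}$$

In family 1, $GM=KN$. In family 2, $GM\ge\frac12I\min\{K,N/C\}$.

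**First visits.** Take family 2 with $\delta=1/4$. At a profile's first visit, its favored bundle is independent of the history. The expected favored fraction is then at most $1/M\le1/2$, so the expected regret is at least $\kappa/32$. The expected number of distinct profiles that arrive is at least $(1-1/e)\min\{I,T\}$. This gives a lower bound of order $\kappa\min\{I,T\}$.

For $T<I$, this last bound proves Theorem 2. For $T\ge I$, take the largest of this bound and the two instances of (25). □

**Proof of Corollary 1.** The assumptions on $T$, together with $D\ge I$, give $\kappa I\le\sqrt{\kappa DT}\le\kappa T$. So $R^*(T)\approx\sqrt{\kappa DT}$.

A semi-oracle can run the policy with $I=K=1$ separately in each cluster. By (20) and Cauchy–Schwarz, its regret is $\lesssim\sqrt{\kappa KNT}+\kappa K\lesssim\sqrt{\kappa KNT}$.

Conversely, the populations in family 1 are fixed in advance. Perturb the preferences by an arbitrarily small known amount that differs across populations. The clusters are then exactly the populations, so revealing them conveys no information. Letting the perturbation vanish shows that (25) applies to the semi-oracle. Hence $R^*_{\text{s-orc}}(T)\approx\sqrt{\kappa KNT}$.

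Finally, $D/(KN)=1+I/\max\{N,KC\}$. □
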